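# Near-Linear Time Geodesic Sinkhorn Characterizes Orientable Hyperbolic Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which surfaces admit a near-linear time Sinkhorn algorithm when the cost is the true geodesic distance and the accuracy is $1/\mathrm{poly}(n)$. We give a dichotomy for all closed real-analytic Riemannian surfaces other than spheres and tori. On an **orientable surface of constant curvature**, of any genus, our algorithm *AxisSink* performs (1) pre-processing, (2) iterations and (3) transport plan queries in time $n\,\mathrm{polylog}(n/\delta)$ at accuracy $\delta$. On **every other surface**, block low-rank representations of the kernel need size $\Omega(n^{4/3})$, unconditionally, and this exponent is attained. On those surfaces, even computing the entropic transport cost, by any method, is as hard as Hopcroft's point-line incidence problem. The main step is a rigidity theorem. If the choice between two competing geodesics always reduces to comparing a number attached to the source with a number attached to the target, then the surface is orientable and hyperbolic.

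## 1 Introduction & Related Work

Let $M$ be a closed connected Riemannian surface with geodesic distance $d$. Take points $x_1,\dots,x_n,y_1,\dots,y_n\in M$ and positive probability vectors $\boldsymbol\mu,\boldsymbol\nu$. For $p\in\{1,2\}$ and $\mathbf C=[d(x_i,y_j)^p]$, the *entropic optimal transport* problem is

$$\mathrm{OT}_\epsilon=\min_{\mathbf P\ge0,\ \mathbf P\mathbf 1=\boldsymbol\mu,\ \mathbf P^\top\mathbf 1=\boldsymbol\nu}\ \langle\mathbf C,\mathbf P\rangle+\epsilon\,\mathrm{KL}(\mathbf P\,\|\,\boldsymbol\mu\boldsymbol\nu^\top).\tag{1}$$

The Sinkhorn algorithm [2] solves it by repeated multiplication with the *generalized distance matrix*

$$\mathbf K=[f(d(x_i,y_j))],\qquad f(t)=\exp(-t^p/\epsilon).$$

Choromanski, Long, Parashar and Saha [1] accelerate these products by replacing the surface with a bounded genus graph. Their algorithm, GenusSink, rests on one observation, also used by Cabello and Knauer [3]. A route through separator vertex $k$ beats a route through $l$ exactly when

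$$d(x,k)-d(x,l)<d(l,y)-d(k,y).\tag{2}$$

The left side depends only on $x$ and the right side only on $y$, so sorting resolves all such comparisons together. The price is a separator whose size grows like $1/\delta$ at accuracy $\delta$, and which enters the exponent of the running time bound.

A surface has no finite separators, but it does have competing routes. This suggests a question: *on which surfaces does the comparison of two geodesics separate as in Eq. 2, so that Sinkhorn is near-linear at high accuracy with no graph at all?* High accuracy is the relevant regime, since rounding the points to a net already gives an approximation of rank $O(\delta^{-2})$.

The answer is governed by orientability and curvature. Let $B_M(n,\delta)$ be the worst-case size of the best block low-rank representation of $\mathbf K$ with entrywise error $\delta$ (Sec. 2.1). The notation $\tilde O$ hides powers of $\log(n/\delta)$.

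**Theorem 1.1.** *Let $M$ be a closed connected real-analytic Riemannian surface, not homeomorphic to the sphere or the torus.*

*(a) Suppose $M$ is orientable and has constant curvature. Then a block representation of size $\tilde O(n)$ can be built deterministically in time $\tilde O(n)$. In the same time one can compute $\mathrm{OT}_\epsilon$ to within $\delta$, and an implicit matrix within $\ell_1$-distance $\delta$ of the optimal plan that can be applied to vectors in time $\tilde O(n)$.*

*(b) In every other case, $B_M(n,n^{-3})=\Omega(n^{4/3})$. Moreover, Hopcroft's problem of size $n$ reduces in linear time to one kernel product, and also to three evaluations of $\mathrm{OT}_\epsilon$, on $O(n)$ points with $\delta=n^{-O(1)}$.*

*(c) For every $\eta>0$ we have $B_M(n,\delta)=\tilde O(n^{4/3+\eta})$. This part also holds on spheres and tori.*

Thus at accuracy $n^{-C}$, $C\ge3$, the exponent of $B_M$ is **exactly $1$ or exactly $4/3$**. An arbitrarily small analytic perturbation that makes a hyperbolic metric's curvature non-constant moves it from $1$ to $4/3$.

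**Fast kernel methods.** Multipole and hierarchical matrix methods [4, 5] achieve polylogarithmic dependence on $1/\delta$ for kernels that are smooth off the diagonal. Geodesic kernels also have a crease along the cut locus. Nyström-based Sinkhorn [6] uses the ambient Euclidean cost, while other manifold solvers substitute the heat kernel [7] or another tractable kernel [8].

For planar graph metrics, exact distance sums take time $\tilde O(n^{5/3})$ [9] and the diameter takes $\tilde O(n^{3/2})$ [10]. Passing from a surface to a graph, however, incurs a discretization error. Recent algorithms on hyperbolic surfaces address distances and diameter [11] and spanners [12]. We know of no earlier algorithm for geodesic kernel products in genus at least two that is near-linear at accuracy $1/\mathrm{poly}(n)$, and of no earlier classification of this kind.

**Tools from elsewhere.** Hopcroft's problem can be solved in time $O(n^{4/3})$ [13], and we know of no algorithm with a smaller exponent. Our block lower bound follows the pattern of Erickson's bound for partitioning algorithms [14] and uses Elekes's grid [15]. The invariant we call *twist* is the rotational curvature of Phong and Stein [16], applied to the cut locus. The rigidity proof uses Ziglin's idea of passing to lowest-order terms of integrals [17], and Kolokoltsov's holomorphic argument against quadratic integrals in higher genus [18]. Its new step is the construction of such an integral from vanishing twist.

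Sec. 2 fixes definitions and Sec. 3 presents AxisSink. Sec. 4 derives the lower bounds from a single twisted pair of points, and Sec. 5 shows that such a pair exists on every surface in case (b). Sec. 6 gives examples and Sec. 7 concludes. Part (c) is proved in Appendix A.

## 2 Preliminaries

We allow any $f$ that is real-analytic on a neighborhood of $[0,\infty)$ and has $f'(t)\ne0$ for $t>0$. The surface, $f$ and $\epsilon$ are fixed. All constants, including the exponents in $\tilde O$, may depend on them.

Algorithms run on a real RAM without the floor function. They may evaluate $f$ and elementary functions, and may use finitely many built-in constants. Points are given in fixed analytic charts, or by their lifts in case (a).

### 2.1 Kernel Products & Block Representations

A *kernel product* with accuracy $\delta$ takes $\mathbf v$ and returns $\mathbf z$ with $\|\mathbf z-\mathbf K\mathbf v\|_\infty\le\delta\|\mathbf v\|_1$.

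**Definition 2.1 (block representation).** A *block representation* of $\mathbf K$ with accuracy $\delta$ is a partition of its index pairs into rectangles $I\times J$, where $I,J$ are arbitrary subsets. Each rectangle carries an integer $r\ge1$ and a factored matrix of rank at most $r$ that is entrywise within $\delta$ of $\mathbf K$ there. The *size* is $\sum r(|I|+|J|)$. We write $B_M(n,\delta)$ for the maximum, over all choices of the points, of the minimum size.

A representation and its transpose can be applied to a vector in time proportional to the size. This is the mosaic format of [5] with unrestricted index sets. It includes hierarchical matrices, Nyström and random feature approximations, and the output of the `cross_compute` procedure of [1] for the exponential kernel.

*Hopcroft's problem* asks for the number of incidences between $n$ points $(c,e)$ and $n$ lines $e=ac+b$. All coordinates are rationals with $O(\log n)$ bits.

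### 2.2 Cut Pairs & Twist

A *regular cut pair* is a pair of points joined by exactly two minimizing geodesics, along neither of which they are conjugate. Near such a pair, the inverse function theorem and compactness give

$$d=\min(d_1,d_2),$$

where the analytic functions $d_1,d_2$ are the lengths of the two continued geodesics. Put $\Phi=d_1-d_2$. Nearby zeros of $\Phi$ are again regular cut pairs. The two geodesics have different tangents at both ends, so $\partial_x\Phi\ne0$ and $\partial_y\Phi\neq0$.

**Definition 2.2 (twist).** The *twist* of a regular cut pair is $\partial_x\partial_y\Phi(\xi,\xi')$, where $\xi$ spans $\ker\partial_x\Phi$ and $\xi'$ spans $\ker\partial_y\Phi$. The pair is *twisted* if this number is nonzero.

By the product rule, being twisted is unaffected by multiplying $\Phi$ by a nonvanishing function. So it can be tested with any regular defining function of $\{\Phi=0\}$. In particular, a comparison of the separated form in Eq. 2 has zero twist.

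## 3 AxisSink Algorithm

### 3.1 An Overview

In case (a), after rescaling, $M=\Gamma\backslash\mathbb H$, where $\mathbb H$ is the hyperbolic plane. Every non-identity element of $\Gamma$ is a translation along an axis. Fix a compact set containing a lift of each point of $M$, and identify input points with such lifts. There are finitely many $\gamma_1,\dots,\gamma_m\in\Gamma$ such that

$$d(x,y)=\min_k d_{\mathbb H}(x,\gamma_ky).$$

AxisSink first splits $\mathbf K$ into rectangles on which the minimizing $k$ is constant. It then compresses each rectangle.

> **Algorithm 1: Build a block representation of $\mathbf K$**
> 1. For all $k\ne l$, compute the keys $w_{kl}(x_i)$ and $z_{kl}(y_j)$ of Eq. 3.
> 2. For each $k$, partition the pairs whose first minimizing index is $k$ into rectangles, by sorting keys.
> 3. Refine each rectangle with a quadtree on the points $x_i$ and $\gamma_ky_j$.
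> 4. On each resulting block, replace the kernel by a polynomial in $\cosh d_{\mathbb H}(x_i,\gamma_ky_j)$.

### 3.2 Constructing the Blocks

**Comparing two routes.** For $k\neq l$, the element $\gamma_l\gamma_k^{-1}$ translates by some length $L_{kl}>0$ along its axis. Let $t$ be the position along that axis and $r$ the signed distance from it. The translation is $(t,r)\mapsto(t+L_{kl},r)$, and

$$\cosh d_{\mathbb H}\big((t,r),(t',r')\big)=\cosh r\cosh r'\cosh(t-t')-\sinh r\sinh r'.$$

Only $\cosh(t-t')$ changes when the second point is translated. Hence

$$d_{\mathbb H}(x,\gamma_ky)<d_{\mathbb H}(x,\gamma_ly)\iff w_{kl}(x):=t(x)<t(\gamma_ky)+L_{kl}/2=:z_{kl}(y),\tag{3}$$

and equality corresponds to equality. This is the continuous counterpart of Eq. 2.

**Sorting.** The first minimizing index is $k$ exactly when $w_{kl}<z_{kl}$ for all $l<k$ and $w_{kl}\le z_{kl}$ for all $l>k$. To impose one such condition on a rectangle $I\times J$, sort its row and column keys together, breaking ties as the condition requires. Output the rows of the lower half times the columns of the upper half, and recurse on both halves.

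This partitions the pairs that satisfy the condition and multiplies $\sum(|I|+|J|)$ by $O(\log n)$. After $m-1$ conditions the sum is $O(n\log^{m-1}n)$.

**Compression.** Consider one rectangle, and write $x=(x^0,x^1,x^2)$ and $\gamma_ky=(y^0,y^1,y^2)$ in hyperboloid coordinates. Then

$$\chi:=\cosh d_{\mathbb H}-1=x^0y^0-x^1y^1-x^2y^2-1.$$

All these points lie in a fixed compact set. There $\chi$ is comparable to the squared Euclidean distance between $(x^1,x^2)$ and $(y^1,y^2)$.

Build a quadtree of depth $O(\log(1/\delta))$ in these two coordinates. Assign each pair to the first level at which its two squares are neither equal nor adjacent, and group pairs by their two squares. Each point then lies in $O(1)$ blocks per level. For pairs that are never assigned, the constant $f(0)$ has error at most $\delta$, and we group them by their squares at the last level.

On a block of level $j$ we have $\chi\in4^{-j}[1/C,C]$ for a constant $C$, and the kernel equals $f(2\operatorname{arsinh}\sqrt{\chi/2})$. As a function of $\sqrt\chi$, this is holomorphic and bounded on a fixed complex neighborhood of $[0,\sqrt C]$. As a function of $\chi$, it is therefore holomorphic and uniformly bounded on $4^{-j}\mathcal E$, for one thin ellipse $\mathcal E$ with foci $1/C$ and $C$.

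Chebyshev interpolation of degree $O(\log(1/\delta))$ thus has error at most $\delta$. Expanding the interpolant into monomials in $x^0,x^1,x^2$ gives an explicit factorization of rank $O(\log^3(1/\delta))$. We have shown:

**Proposition 3.1.** *Algorithm 1 runs in time $\tilde O(n)$. It returns a block representation of accuracy $\delta$ and size $O(n\log^{m-1}n\,\log^4(1/\delta))$.*

### 3.3 From Block Representations to Transport Plans

Let $\tilde{\mathbf K}$ be a representation of the Sinkhorn kernel with accuracy $c\delta^2$, for a small constant $c$. The entries of $\mathbf K$ are bounded below by a positive constant. So $\tilde{\mathbf C}=-\epsilon\log\tilde{\mathbf K}$ is entrywise within $O(c\delta^2)$ of $\mathbf C$, and the optimal values for the two costs differ by at most that much.

The objective in Eq. 1 exceeds its minimum by $\epsilon\,\mathrm{KL}(\mathbf P\|\mathbf P^*)$, where $\mathbf P^*$ is the optimal plan. By Pinsker's inequality, the two optimal plans are within $\delta/2$ in $\ell_1$.

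Starting from $\mathbf v=\mathbf 1$, iterate

$$\mathbf u\leftarrow1/\tilde{\mathbf K}(\boldsymbol\nu\odot\mathbf v),\qquad\mathbf v\leftarrow1/\tilde{\mathbf K}^\top(\boldsymbol\mu\odot\mathbf u).$$

The ratio of the largest to the smallest entry of $\tilde{\mathbf K}$ is bounded. Hence the iteration contracts Hilbert's projective metric by a constant factor [19], and it starts at bounded distance from its fixed point. After $O(\log(1/\delta))$ steps, $(\mathbf u,\mathbf v)$ is entrywise within a factor $e^{\pm c\delta}$ of a fixed point.

The value is then read off as $\epsilon(\langle\boldsymbol\mu,\log\mathbf u\rangle+\langle\boldsymbol\nu,\log\mathbf v\rangle)$, and the plan is $\mathrm{diag}(\boldsymbol\mu\odot\mathbf u)\,\tilde{\mathbf K}\,\mathrm{diag}(\boldsymbol\nu\odot\mathbf v)$. This proves Theorem 1.1(a).

## 4 From Twisted Pairs to Lower Bounds

In this section, $M$ is any surface with a twisted pair $(x_*,y_*)$.

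### 4.1 The Kernel near a Twisted Pair

**Lemma 4.1.** *There are maps $X,Y$ into $M$, given by quadratic polynomials in fixed charts, with the following property. Let $N\ge1$, let $h>0$ with $hN$ sufficiently small, and take reals $|a|,|c|\le N$ and $|b|,|e|\le4N^2$. Put $x_{a,b}=X(ha,h^2b)$ and $y_{c,e}=Y(hc,h^2e)$. Then*

$$\frac2{h^2}f\big(d(x_{a,b},y_{c,e})\big)=\alpha_h(a,b)+\beta_h(c)+\kappa_1e+\kappa_2ac\pm|ac+b-e|+O(hN^3)\tag{4}$$

*for some functions $\alpha_h,\beta_h$, constants $\kappa_1,\kappa_2$ and a fixed sign.*

*Proof.* Since $f$ is monotone, $f(d)=S\pm\frac12|\Psi|$ near $(x_*,y_*)$, where

$$S=\tfrac12\big(f(d_1)+f(d_2)\big),\qquad\Psi=f(d_1)-f(d_2).$$

Since $f'\ne0$, the function $\Psi$ is a nonvanishing multiple of $\Phi$. Choose coordinates $(s_1,s_2)$ centered at $x_*$ and $(t_1,t_2)$ centered at $y_*$, with $s_2=\Psi(\cdot,y_*)$ and $t_2=-\Psi(x_*,\cdot)$.

Put $\rho=2hN$, and let $|s_1|,|t_1|\le\rho$ and $|s_2|,|t_2|\le\rho^2$. Taylor's theorem gives

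$$\Psi=s_2-t_2+\kappa s_1t_1+O(\rho^3),\qquad S=A(s_1,s_2)+B(t_1)+\tfrac12\kappa_1t_2+\tfrac12\kappa_2s_1t_1+O(\rho^3)$$

for some functions $A,B$. The coefficient $\kappa$ is nonzero because the pair is twisted, and we may rescale $s_1$ in advance so that $\kappa=1$.

Replacing the two parametrizations by their quadratic Taylor polynomials moves each point by $O(\rho^3)$, and the kernel is Lipschitz. Substituting $s=(ha,h^2b)$ and $t=(hc,h^2e)$ gives Eq. 4. ∎

### 4.2 Block Representations

**Proposition 4.2.** $B_M(n,n^{-3})=\Omega(n^{4/3})$.

*Proof.* Index the rows by lines $(a,b)\in[k]\times[k^2]$ and the columns by points $(c,e)\in[k]\times[2k^2]$. Each line contains $k$ of the points, so there are $k^4$ incidences.

Apply Lemma 4.1 with $N=k$ and $h=c_1k^{-4}$, where $k=\lfloor c_2n^{1/3}\rfloor$. Adding arbitrary points to reach $n$ cannot decrease the minimum size. With $\delta=n^{-3}$, the error in Eq. 4 and the rescaled representation error sum to

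$$\theta=O(hk^3)+2\delta/h^2.$$

Choosing first $c_1$ and then $c_2$ small gives $\theta<1/(2k)$.

Consider a block $I\times J$ of rank at most $r$, and a line $(a,b)\in I$. Let $(c_j,e_j)$, with $c_1<\dots<c_R$, be the points of $J$ that lie on this line and on at least one other line of $I$. (From here on $c_j$ denotes these abscissas.) For each $j$, choose such another line $(a_j,b_j)$. These lines are distinct, and $a_j\ne a$. We have

$$a_ic_j+b_i-e_j=(a_i-a)(c_j-c_i).$$

The first four terms of Eq. 4 form a matrix of rank at most $3$. Subtract them and divide row $i$ by $\pm|a_i-a|$, which has absolute value at least $1$. It follows that the $R\times R$ matrix $G_{ij}=|c_i-c_j|$ is entrywise within $\theta$ of a matrix of rank at most $r+3$.

For $1<i,j<R$,

$$\frac{G_{i,j+1}-G_{ij}}{c_{j+1}-c_j}-\frac{G_{ij}-G_{i,j-1}}{c_j-c_{j-1}}=2\cdot\mathbb 1[i=j].$$

Apply the same column operations to the approximating matrix. The result is entrywise within $4\theta$ of twice the identity. Since $4\theta R<2$, it is strictly diagonally dominant and hence invertible. Thus $R-2\le r+3$.

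Points of $J$ that lie on only one line of $I$ contribute at most $|J|$ incidences. So the block contains at most

$$|J|+(r+5)|I|\le6r(|I|+|J|)$$

incidences. Summing over the blocks shows that the size is at least $k^4/6$. ∎

### 4.3 Arbitrary Algorithms

**Proposition 4.3.** *Hopcroft's problem reduces in linear time to one kernel product, and to three evaluations of $\mathrm{OT}_\epsilon$, on $O(n)$ points with $\delta=n^{-O(1)}$.*

*Proof.* Multiply all $a,c$ by $W$ and all $b,e$ by $W^2$, for a suitable $W=n^{O(1)}$. Then each $t=ac+b-e$ is either zero or has $|t|\ge1$, and all coordinates are bounded by some $N=n^{O(1)}$. For such $t$,

$$|t-1|-2|t|+|t+1|=2\cdot\mathbb 1[t=0].$$

The second difference in $e$ annihilates the first four terms of Eq. 4.

*Kernel products.* Use the rows $x_{a,b}$. For each input point use the columns $y_{c,e-1},y_{c,e},y_{c,e+1}$, with weights $1,-2,1$. Multiplied by $\pm h^{-2}$, the output at a line equals its number of incidences, up to an error $O(nhN^3+n\delta/h^2)$. This error is below $1/2$ for suitable $h,\delta=n^{-O(1)}$.

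*Transport costs.* Apply Lemma 4.1 with $f(t)=t^p$ and use uniform marginals, so that $\mathbf P_0=\boldsymbol\mu\boldsymbol\nu^\top$ is constant. By Eq. 4, $\mathbf C$ is the sum of a function of the row, a function of the column, and a matrix $\mathbf E$ with $\|\mathbf E\|_\infty=O(h^2N^2)$.

For every feasible $\mathbf P$, Pinsker's inequality gives

$$\langle\mathbf C,\mathbf P-\mathbf P_0\rangle+\epsilon\,\mathrm{KL}(\mathbf P\|\mathbf P_0)\ge-\|\mathbf E\|_\infty\|\mathbf P-\mathbf P_0\|_1+\frac\epsilon2\|\mathbf P-\mathbf P_0\|_1^2\ge-\frac{\|\mathbf E\|_\infty^2}{2\epsilon}.$$

Since $\mathbf P_0$ is feasible, $\mathrm{OT}_\epsilon=\langle\mathbf C,\mathbf P_0\rangle+O(h^4N^4)$.

Evaluate $\mathrm{OT}_\epsilon$ with every $e$ shifted by $-1$, by $0$ and by $1$. The second difference of the three values, multiplied by $\pm n^2h^{-2}$, equals the total number of incidences up to an error

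$$O\big(n^2(hN^3+h^2N^4+\delta/h^2)\big).$$

Again, suitable $h,\delta=n^{-O(1)}$ make this smaller than $1/2$. ∎

## 5 From Vanishing Twist to Constant Curvature

Together with Sec. 4, the following result proves Theorem 1.1(b).

**Theorem 5.1 (rigidity).** *Let $M$ be a closed connected real-analytic Riemannian surface, not homeomorphic to the sphere or the torus. If $M$ has no twisted pair, then it is orientable and has constant curvature.*

No assumption is made on the sign of the curvature. We examine only the cut pairs near one closed geodesic.

### 5.1 A Shortest Loop

If $M$ is non-orientable, call a loop *admissible* when it reverses orientation. Otherwise call it admissible when it is non-contractible. A shortest admissible loop $\sigma$ exists and is a closed geodesic. Let $L$ be its length, and parametrize it by arclength.

**Lemma 5.2.** *Each pair $(\sigma(s),\sigma(s+L/2))$ is a regular cut pair, and its minimizing geodesics are the two halves of $\sigma$. If $M$ is orientable, then $\sigma:\mathbb R\to M$ has no conjugate points at all.*

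*Proof.* A minimizing geodesic between the two points forms a loop with each half of $\sigma$, and at least one of these loops is admissible. That loop has length at most $L$, so it is a shortest admissible loop and has no corners. The minimizing geodesic is therefore the other half of $\sigma$.

Two points of $\sigma$ at parameter distance less than $L$ cannot be conjugate. Otherwise a slightly longer arc could be shortened with its endpoints fixed, which would shorten $\sigma$ within its homotopy class.

Now let $M$ be orientable, with Gauss curvature $K$. By the second variation formula, the operator $-\partial_s^2-K(\sigma(s))$ is nonnegative on $L$-periodic functions. Its first eigenfunction $\psi>0$ thus satisfies $\psi''+(K+\lambda)\psi=0$ with $\lambda\ge0$. By Sturm comparison, no nonzero solution of $J''+KJ=0$ vanishes twice. ∎

Pull the metric back to a thin strip with Fermi coordinates $(s,w)$, whose axis $w=0$ is $\sigma$. The map $\gamma(s,w)=(s+L,\pm w)$ is an isometry of the strip, with the minus sign exactly in the non-orientable case.

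For points of the strip whose $s$-coordinates differ by about $L/2$, let $\ell(x,y)$ be the length of the geodesic near the axis that joins them. When $y$ is about $L/2$ ahead of $x$, the function $\Phi$ of Sec. 2.2 is

$$\Phi(x,y)=\ell(x,y)-\ell(x,\gamma^{-1}y).$$

Write $x=(s,w)$ and $y=(s',w')$. At the pairs of Lemma 5.2, the first variation formula gives $d\Phi=2(ds'-ds)$, so the twist is $\partial_w\partial_{w'}\Phi$.

Along the axis we have $\partial_w\partial_{w'}\ell=-1/J$. Here $J>0$ is the value at the second point of the normal Jacobi field that starts at the first point with value $0$ and derivative $1$. Let $J_1,J_2$ be these values for the two halves of $\sigma$.

If $M$ is non-orientable, then $\gamma$ flips $w'$, and the twist is

$$-\frac1{J_1}-\frac1{J_2}\ne0.$$

So **every non-orientable surface has a twisted pair**. From now on, $M$ is orientable, has genus at least two and has no twisted pair. We shrink the strip whenever necessary.

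### 5.2 Vanishing Twist Separates the Variables

**Lemma 5.3.** *There is an analytic function $u$ on the strip with $u(s,0)=s$, $\partial_wu(s,0)=0$ and $u\circ\gamma=u+L$, such that*

$$\Phi(x,y)=0\iff u(y)=u(x)+L/2.$$

*Proof.* Solve $\Phi=0$ as $s'=G(s,w,w')$. Then $G(s,0,0)=s+L/2$ and $G_w(s,0,0)=0$. Define $u(s,w)=G(s,w,0)-L/2$. This function has the first three properties.

Computed from the defining function $G-s'$, the twist is

$$G_wG_{sw'}-G_sG_{ww'}=-G_s^2\,\partial_{w'}(G_w/G_s).$$

Since it vanishes, the level curves of $G(\cdot,\cdot,w')$ do not depend on $w'$. They are therefore the level curves of $u$. Hence $\Phi(x,y)=0$ if and only if $\Phi(\sigma(u(x)),y)=0$.

The symmetry and $\gamma$-invariance of $\ell$ give $\Phi(y,\gamma x)=-\Phi(x,y)$. So the last condition is equivalent to $\Phi(y,\sigma(u(x)+L))=0$. By the definition of $u$, this says that $u(y)+L/2=u(x)+L$. ∎

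### 5.3 A Quadratic First Integral

A *quadratic integral* is a function on the cotangent bundle that is a quadratic form on each fiber and is constant along the geodesic flow. The squared norm $|\mathbf q|^2$ is always one. We will construct another, using the following fact about planar maps. Braces denote the Poisson bracket, which in the plane is the Jacobian determinant.

**Lemma 5.4.** *Let $P$ be an analytic germ $(\mathbb R^2,0)\to(\mathbb R^2,0)$ whose differential $A$ at $0$ has determinant $1$ and infinite order. Then any two $P$-invariant analytic germs $g_1,g_2$ satisfy $\{g_1,g_2\}\equiv0$.*

*Proof.* The $A$-invariant homogeneous polynomials of a given degree form a space of dimension at most one. Indeed, there are two cases:

- $A$ has eigenvalues $\lambda^{\pm1}$ that are not roots of unity. Then the invariant forms are multiples of powers of the product of the eigencoordinates.
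- $A^2$ is a nontrivial shear. Then they are multiples of powers of its invariant coordinate.

The lowest-order part of a $P$-invariant germ is $A$-invariant. So a vector space of invariant germs whose nonzero elements vanish to order at most $T$ has dimension at most $T+1$.

Suppose that $\Delta=\{g_1,g_2\}$ has finite order of vanishing $r$. We claim that $Q(g_1,g_2)$ has order at most $N(r+1)$ for every nonzero polynomial $Q$ of degree at most $N$. This is clear for constants. Otherwise, say $\partial_1Q\neq0$. Then

$$\{Q(g_1,g_2),g_2\}=(\partial_1Q)(g_1,g_2)\,\Delta.$$

By induction the right side has order at most $(N-1)(r+1)+r$. Taking a bracket lowers the order by at most one, which proves the claim.

The germs $Q(g_1,g_2)$ are invariant, and by the claim they form a space of dimension $\binom{N+2}2$. Hence $\binom{N+2}2\le N(r+1)+1$, which fails for large $N$. ∎

**Proposition 5.5.** *Near $\sigma(0)$ there is an analytic quadratic integral that is not pointwise proportional to $|\mathbf q|^2$.*

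*Proof.* The axis is a gradient line of $u$. Let $z$ be constant along gradient lines of $u$ and equal to $w$ on $\{u=0\}$. Near any compact segment of the axis, $(u,z)$ are orthogonal coordinates, and the metric has the form $E\,du^2+F\,dz^2$.

A unit covector pointing forward has the form $\mathbf q=H_u(z,q)\,du+q\,dz$, where

$$H_u(z,q)=\sqrt{E(u,z)\big(1-q^2/F(u,z)\big)}.$$

With $u$ as time, geodesics near the axis follow the Hamiltonian $-H_u$ in the $(z,q)$-plane. Let $\phi_u$ be the resulting area-preserving map from time $0$ to time $u$. Put $R_u=H_u\circ\phi_u$. This is the $du$-component of a geodesic's covector at level $u$, as a function of its initial data.

*Step 1: $R_{u+L/2}=R_u$.* Let a geodesic near the axis cross the levels $u$ and $u+L/2$ at $x$ and $y$. Then $\Phi(x,y)=0$ by Lemma 5.3. Let $\mathbf q_x,\mathbf q_y$ be its unit covectors at these points. Let $\mathbf q_x',\mathbf q_y'$ be those of the competing backward geodesic, the latter carried to $y$ by $\gamma$. The first variation formula gives

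$$\partial_x\Phi=\mathbf q'_x-\mathbf q_x,\qquad\partial_y\Phi=\mathbf q_y-\mathbf q'_y.$$

By Lemma 5.3, $d\Phi$ is a multiple of $du(y)-du(x)$. So at each end the two covectors have the same $dz$-component. They are unit covectors in orthogonal coordinates, one forward and one backward, so their $du$-components are opposite. Therefore

$$d\Phi=2R_{u+L/2}\,du(y)-2R_u\,du(x),$$

and the two coefficients must agree.

*Step 2: the functions $R_u$ commute.* Let $P$ be the return map, which follows a geodesic from level $0$ to level $L$ and then applies $\gamma^{-1}$. It preserves area. The $du$-component of a covector is its value on $\nabla u/|\nabla u|^2$, and this vector field is $\gamma$-invariant. Hence

$$R_u\circ P=R_{u+L}=R_u.$$

The differential of $P$ at the origin has infinite order. If its $m$-th power were the identity, a normal Jacobi field vanishing at $0$ would also vanish at $mL$, contradicting Lemma 5.2. Lemma 5.4 now gives $\{R_0,R_u\}=0$ for all $u$. By analyticity, for small $u$ this holds on one fixed neighborhood of the origin.

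*Step 3: $H_0$ is conserved.* The time-dependent function $I_u=R_0\circ\phi_u^{-1}$ is constant along trajectories. Therefore

$$\partial_uI_u=\pm\{I_u,H_u\}=\pm\{R_0,R_u\}\circ\phi_u^{-1}=0.$$

So $I_u=I_0=H_0$, and $H_0(z,q)$ is constant along unit-speed geodesics near the axis. On unit covectors, $H_0^2$ agrees with

$$Q=E(0,z)\Big(|\mathbf q|^2-\frac{q^2}{F(0,z)}\Big).$$

The bracket of $Q$ with $|\mathbf q|^2$ is a cubic form on each fiber. It vanishes on an open set of unit covectors, so it vanishes identically near $\sigma(0)$. The $q^2$ term shows that $Q$ is not proportional to $|\mathbf q|^2$. ∎

### 5.4 From the Local Integral to the Whole Surface

We use two known facts.

- **(F1)** Quadratic integrals correspond bijectively to the parallel sections of a vector bundle with a linear connection. The connection is built from the Levi-Civita connection, its curvature and derivatives of the curvature [20]. It is therefore analytic when the metric is.
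- **(F2)** On a connected surface of non-constant curvature, the space of quadratic integrals has dimension at most $4$ (Darboux and Koenigs; see [21, Sec. 4]).

A local parallel section of an analytic connection continues along every path. Indeed, in a coordinate ball, radial transport from the center gives an analytic section. If it is parallel near the center, it is parallel throughout the ball. By (F1) and the monodromy theorem, $Q$ extends to the universal cover $\tilde M$.

In a conformal coordinate $\zeta$, write a quadratic integral on $\tilde M$ as

$$A\,q_\zeta^2+B\,q_\zeta q_{\bar\zeta}+\bar A\,q_{\bar\zeta}^2.$$

The coefficient of $q_\zeta^3$ in its bracket with $|\mathbf q|^2$ is a nonzero multiple of $\partial_{\bar\zeta}A$. So $A\,\partial_\zeta^{\otimes2}$ is a holomorphic section of $\mathcal K^{-2}$, where $\mathcal K$ is the canonical bundle. This section is zero for $|\mathbf q|^2$ and nonzero for $Q$.

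Suppose the curvature is not constant. By (F2), these sections span a complex vector space $V$ of dimension $k$ with $1\le k\le3$. The Wronskian of a basis of $V$ is a nonzero holomorphic section of $\mathcal K^{\,j}$ on $\tilde M$, where

$$j=-2k+\binom k2=\frac{k(k-5)}2<0.$$

Deck transformations act linearly on $V$, so they multiply the Wronskian by constants. It therefore descends to a nonzero holomorphic section of the tensor product of $\mathcal K^{\,j}$ with a flat line bundle on $M$. If $g\ge2$ is the genus, this bundle has degree $j(2g-2)<0$, so no such section exists. This contradiction proves Theorem 5.1. ∎

## 6 Examples

We report no numerical experiments. Two pairs of examples illustrate the results.

**The flat torus and the flat Klein bottle.** These surfaces are locally isometric. On the torus, for a lattice vector $\boldsymbol\lambda$,

$$|x-y|<|x-y-\boldsymbol\lambda|\iff\langle x,\boldsymbol\lambda\rangle<\langle y,\boldsymbol\lambda\rangle+|\boldsymbol\lambda|^2/2.$$

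So Sec. 3 applies with $\chi=|x-y|^2$, and Sinkhorn is near-linear. On the Klein bottle, the glide reflection $(s,w)\mapsto(s+L,-w)$ produces ties exactly when

$$s'=s+\frac L2+\frac2L\,ww'.$$

This is the point-line incidence relation, and the exponent of $B_M$ is $4/3$.

**Surfaces in space.** Every closed surface in $\mathbb R^3$ has a point of positive curvature. So every closed analytic surface in $\mathbb R^3$ of genus at least two, with its induced metric, falls under case (b). By uniformization, the same surface carries a conformally equivalent metric that falls under case (a).

## 7 Conclusion

We determined the block complexity of high-accuracy geodesic kernels on all closed analytic surfaces other than spheres and tori. The separated comparison behind GenusSink survives on the surface itself exactly in the orientable hyperbolic case, where it gives a near-linear Sinkhorn algorithm. On all the others, the cut locus encodes point-line incidences and the exponent is $4/3$. Classifying the near-linear metrics on the sphere and the torus remains open.

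## Appendix A: The Exponent 4/3 on Every Analytic Surface

Here *subanalytic* means globally subanalytic. A *family* is the collection of fibers of one subanalytic set over a real parameter space. Intersections of boundedly many members of finitely many families again belong to a single family. We use three known results.

- **Preparation** (Lion–Rolin and Parusiński, as stated in [22, Theorem 2.4]). Let $F(x,t)$ be subanalytic, with $t\in\mathbb R$. Up to a null set, its domain splits into finitely many subanalytic sets, on each of which
$$F=a_0(x)|t-\theta(x)|^{r_0}\,U(\varphi),\qquad\varphi=\big(a_i(x)|t-\theta(x)|^{r_i}\big)_{i=1}^N.$$
Here $\theta$ and the $a_i$ are subanalytic, the $r_i$ are rational, and $t\ne\theta(x)$. The map $\varphi$ is bounded, and $U$ is analytic near the closure of its image.
- **Growth** (a consequence of Łojasiewicz's inequality). A subanalytic function on a cube is at most $\delta^{-O(1)}$ in absolute value outside a set of measure $\delta$, for $\delta<1/2$.
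- **Cuttings** [23, Theorems 3.1 and 4.1]. Given $n$ members of a fixed family of subsets of $\mathbb R^2$ and $1<r<n$, the plane can be covered by $O(r^2)$ cells, each crossed by at most $n/r$ of the members. A set *crosses* a cell if it neither contains nor misses it.

### A.1 Piecewise Polynomial Approximation

The next lemma is in the spirit of the logarithmic-size parametrizations in [24]. We give a direct proof of the form we need.

**Lemma A.1.** *For each subanalytic $F:[0,1]^m\to\mathbb R$ there is a family with the following property. For every $\delta<1/2$, all but measure $\delta$ of the cube is covered by $\mathrm{polylog}(1/\delta)$ disjoint members of the family. On each of them, $F$ is within $\delta$ of a polynomial of degree $\mathrm{polylog}(1/\delta)$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Apply preparation, consider one of the resulting sets, and extend $\theta$ and the $a_i$ by zero to $[0,1]^{m-1}$. After discarding measure $O(\delta)$, we have $|\theta|,|a_i|\le\delta^{-O(1)}$ and $|t-\theta|\ge\delta$.

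Subdivide the set according to:

1. the sign of $t-\theta$, and the integer $j$ with $2^j\le|t-\theta|<2^{j+1}$, which takes $O(\log(1/\delta))$ values;
2. the box of a fixed grid that contains $\varphi$, where the grid is so fine that a Taylor series of $U$ converges geometrically on each relevant doubled box;
3. the pieces that the induction hypothesis provides for $\theta,a_0,\dots,a_N$ at accuracy $\delta^{C}$, for a large constant $C$.

This gives polylogarithmically many pieces, all from one family.

On a piece, $\omega=2^{-j}|t-\theta|\in[1,2]$ is within $\delta^{C-O(1)}$ of a polynomial. Each power $\omega^{r_i}$ on $[1/2,3]$, and $U$ on the doubled box, is within $\delta^C$ of a polynomial of degree $O(\log(1/\delta))$.

Substitute these approximations into the prepared form of $F$. This takes a bounded number of compositions and products, and the exact quantities and Lipschitz constants involved are at most $\delta^{-O(1)}$, independently of $C$. The result is a polynomial of polylogarithmic degree with error $\delta^{C-O(1)}\le\delta$. Rescaling $\delta$ by a constant finishes the proof. ∎

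### A.2 Partitioning into Rectangles

**Lemma A.2.** *Fix a family of subsets of $\mathbb R^2\times\mathbb R^2$ and $\eta>0$. For any member $S$ and any $n$ row points and $n$ column points, the pairs in $S$ can be partitioned into rectangles with $\sum(|I|+|J|)=O(n^{4/3+\eta})$.*

*Proof.* This is the standard primal-dual recursion. Each column defines a subset of the row plane. Take a cutting for these sets with a constant parameter $r$, and assign each row to a cell containing it. Split the rows into $O(r^2)$ groups of at most $\lceil n/r^2\rceil$ rows, each group within one cell.

For each group, the columns whose sets contain its cell give one rectangle. At most $n/r$ crossing columns remain. Repeat this step once on each remaining subproblem, with rows and columns exchanged. The worst-case total $T(n)$ then satisfies

$$T(n)\le Cr^4\,T(Cn/r^3)+O_r(n),$$

with $C$ independent of $r$. For large $r$ this gives $T(n)=O(n^{4/3+\eta})$. ∎

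*Proof of Theorem 1.1(c).* Cover $M$ by finitely many analytically parametrized closed squares. It suffices to treat rows from one square and columns from one square. We have

$$d(x,y)=\min\{|v|:\ v\in T_xM,\ |v|\le\operatorname{diam}M,\ \exp_xv=y\}.$$

Since the exponential map is analytic, $F=f\circ d$ is a subanalytic function on $[0,1]^4$. It is also Lipschitz.

Apply Lemma A.1 with accuracy $\delta'=\delta^4/(2n^2)$. Move each point independently to a uniformly random position in a subsquare of side $\delta$ containing it. This changes each kernel entry by $O(\delta)$.

A given pair lands in the uncovered set with probability at most $\delta'/\delta^4$. So for some outcome, all $n^2$ pairs are covered. Apply Lemma A.2 to each of the $\mathrm{polylog}(n/\delta)$ pieces. On every resulting rectangle, the approximating polynomial defines a matrix of rank $\mathrm{polylog}(n/\delta)$. Rescaling $\delta$ by a constant completes the proof. ∎

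## Appendix B: Limitations

The surface and $\epsilon$ are fixed, and the power of $\log n$ in AxisSink depends on the surface. The results therefore do not replace [1] when an arbitrary mesh is part of the input, and they do not cover polyhedral metrics.

Theorem 1.1(c) bounds the size of the representation, and hence the cost of an iteration, but not the time needed to construct it.

The unconditional lower bound applies to block representations. For unrestricted algorithms we prove only the reduction from Hopcroft's problem. There, the characterization of near-linear time is conditional on that problem having no near-linear time algorithm.
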